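# Bounding the Spiral-Down Effect in Network Revenue Management with a Misspecified Spiked Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A revenue management system fits a choice model to sales that its own decisions produced. If the model is wrong, this feedback can destroy almost all revenue, even when the model is the multinomial logit. We show that a spike for the cheapest open fare bounds the loss on any network, for a nonparametric class of customer behavior. The airline must observe no-purchases and estimate each logit weight from the odds of a sale against a no-purchase. Suppose that customers evaluate itineraries independently, that opening a fare class never helps another class of the same itinerary, and that the choice among acceptable itineraries is arbitrary. Let the weight of a product depend on the cheapest open class of its itinerary. With stationary arrival rates, a bid price policy that always trusts the fitted model earns at least half the revenue of the best policy that opens classes in fare order, less $\tilde O(T^{3/4})$ over $T$ periods. It uses no forced exploration, and its estimates need not converge. More generally, the fraction is $1/(1+\kappa)$, where $\kappa$ measures misspecification and is zero when the model is correct. No policy guarantees a larger fraction when the number of products can grow like $\log T$. For the two-weight spiked model we prove a similar guarantee for booking limits that are recalibrated between seasons with limited upward revisions. We also show that the guarantee can fail under maximum likelihood estimation.

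*Key words:* network revenue management; spiral-down effect; model misspecification; discrete choice model; booking limits

## 1. Introduction

Airline revenue management (RM) operates in a loop. A demand model is calibrated with booking data, the model determines which fare classes are open, and the resulting bookings become the next data. Any model simple enough to be optimized over a network is wrong in some respects, and the loop can reinforce its errors. If a model ignores buy-down, then opening a cheap class depresses the forecast for an expensive class, which keeps the cheap class open. Cooper et al. (2006) analyzed this *spiral-down effect*.

A choice model does not remove the problem by itself. Cao et al. (2022, Appendix A.4) give a two-product example in which repeated calibration of the multinomial logit (MNL) model earns an arbitrarily small fraction of the optimal revenue. They study the *spiked-MNL* model, in which a product has a larger weight when it is the cheapest open class of its itinerary. Their theory assumes that this model is correct. It leaves open whether the spike protects the airline when the spiked model is wrong too.

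The model can be very wrong. Consider ten parallel flights, each acceptable to a customer independently with probability $1/2$, and suppose that she books the earliest acceptable flight. The odds of the first flight against no purchase are 1 when it is offered alone, and 512 when all ten are offered. Every spiked-MNL model says that these numbers are equal.

However, the odds of a flight never fall below its sales probability when offered alone. Buy-down within an itinerary can drive odds to zero, but this kind of substitution between itineraries cannot. Once the spike accounts for buy-down, the estimated weights have a floor, whatever the airline has offered in the past. We turn this observation into revenue guarantees. Our contributions are the following.

- We measure misspecification by a number $\kappa$. It is zero for a correct model, and at most one for a large class of behavior that includes the example above. Spikes on overlapping consideration sets extend the class to some correlated tastes (Section 4).
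- Our main result is that exponential smoothing of the weights, combined with bid prices, earns a fraction $1/(1+\kappa)$ of the optimal revenue up to $\tilde O(T^{3/4})$ (Theorem 2). Arrival rates are stationary, but within the class, choice behavior may change adversarially over time. The policy does not know $\kappa$. To our knowledge, this is the first constant-factor guarantee for a calibrate-and-optimize loop in network RM with a misspecified choice model.
- We bound the revenue of the booking limits of Cao et al. on every sample path, under arbitrary customer behavior. This gives the same fraction for a season-by-season loop with limited upward revisions (Theorem 3).
- The fractions $1/2$ and $1/(1+\kappa)$ cannot be improved by any policy on instances with $O(\log T)$ products (Theorem 4). The estimator also matters: maximum likelihood can confirm an arbitrarily bad plan even when the spikes are in the right places (Proposition 2).

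**Notation.** We write $x^+=\max\{x,0\}$. Vector inequalities are componentwise. The notation $\tilde O$ hides logarithms and factors polynomial in the instance parameters other than $T$.

## 2. Literature Review

Cooper et al. (2006) and Cooper and Li (2012) study the limits of forecasting and optimization loops on a single flight when buy-down is ignored or modeled incorrectly. Cooper et al. (2015) study sellers who ignore competition. The rest points of such loops are related to the Berk–Nash equilibria of Esponda and Pouzo (2016). On the positive side, Besbes and Zeevi (2015) show that a misspecified linear model can find the optimal price of one product without a capacity constraint. Gerrits and Akkerman (2026) argue for testing RM policies under choice models other than the one that generated them.

Learning under a correct MNL model is well studied. Agrawal et al. (2019) estimate a weight from the sales between consecutive no-purchases, and Aznag et al. (2021) add resource constraints. Our estimator is a smoothed version of theirs. Fitting each alternative against a reference alternative goes back to Begg and Gray (1984). Chen et al. (2024) allow a fraction of customers to deviate from the MNL model, at a cost that grows with that fraction. In our setting every customer may deviate.

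The closest work is Gallego and Berbeglia (2022). For a static problem with a known choice model, they bound optimal revenue by auxiliary MNL models built from bounds on the odds. They show that even a clairvoyant firm earns at most twice the optimum of the MNL model whose weights are the standalone sales probabilities. They also obtain a factor of two for independent utilities with a deterministic outside option. Such threshold arguments come from prophet inequalities (Samuel-Cahn 1984) and their use in pricing (Chawla et al. 2010, Alaei 2014). Our Theorem 1 adapts these arguments to networks and context-dependent weights, and the static factor of two is not new. What we add is that a misspecified loop attains it from its own sales, without measuring standalone probabilities or knowing which structure holds.

Our bid price update is dual gradient descent, as in Balseiro et al. (2023). The choice-based deterministic linear program (CDLP) is studied by Liu and van Ryzin (2008), and the sales-based linear program (SBLP) is due to Gallego et al. (2015). The spiked-MNL model was introduced by Dai et al. (2014). Cao et al. (2022) derive its concise SBLP and prove that the resulting booking limits are asymptotically optimal when the model is correct.

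## 3. Model Formulation

There are $m$ flights and $n$ products. Flight $f$ has capacity $c_f$. Product $j$ is a fare class on an itinerary. It has fare $r_j\in[0,1]$ and uses the flights indicated by $a^j\in\{0,1\}^m$, at least one and at most $\bar a$ of them. Classes on the same itinerary use the same flights and have distinct fares. Itineraries are partitioned into nonempty markets $h$, with product sets $\mathcal J(h)$.

In each of $T$ periods, a customer of market $h$ arrives with probability $\lambda_h$, independently of the past, where $\sum_h\lambda_h\le1$. We may assume that $c_f\le T$. Given the assortment $S\subseteq\mathcal J(h)$, she buys $j\in S$ with probability $P_{j:S}$, and buys nothing with probability $P_{0:S}$. These probabilities are unknown to the airline. They may depend on the period and on the entire history, although the notation omits this. The airline observes every choice, including no-purchases.

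An assortment is *nested-by-revenue* if, with each product, it contains all dearer classes of the same itinerary. The allowed assortments $\mathcal S_h$ are either all subsets of $\mathcal J(h)$ or all nested-by-revenue subsets. Let $z^{\rm OPT}$ be the supremum of expected revenue over policies that know the true behavior, offer allowed assortments, and respect the capacities.

## 4. Spiked Logit Models under Misspecification

The airline's model has $K$ weights $u=(u_k)$. A *specification* assigns a weight index $k(j,S)$ to each product $j$ in each assortment $S$, and different products never share an index. Write $u_{j:S}=u_{k(j,S)}$. The model predicts that $j$ is chosen with probability
$$Q^u_{j:S}=\frac{u_{j:S}}{1+\sum_{i\in S}u_{i:S}}.$$
We use three specifications.

- **(M1)** The index records $j$ and whether $j$ is the cheapest open class of its itinerary. This is the spiked-MNL model. The weight is $w_j$ if it is, and $v_j$ otherwise.
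- **(M2)** The index records $j$ and which class of its itinerary is the cheapest open one. Here $K\le n^2$.
- **(M3)** A collection of consideration sets is given. The index records $j$ and the sets in which $j$ is the cheapest open product, with ties broken in a fixed order. If any two sets are disjoint or nested, and each product lies in at most $d$ of them, then $K\le(d+1)n$.

We do not assume that any $u$ reproduces the true probabilities. We assume only the following, at all times and after every history.

**Assumption 1 (Floor).** *There are a known $W\ge1$ and an unknown $\omega\in[0,W]^K$ such that*

*(i) $\omega_{j:S}\ge\omega_{j:S'}$ whenever $j\in S\subseteq S'$;*

*(ii) $P_{j:S}\ge\omega_{j:S}P_{0:S}$ for all assortments $S$ and all $j\in S$.*

**Assumption 2 (Misspecification level).** *For some $\kappa\ge0$, $P_{j:S}\le\omega_{j:S}(P_{0:S}+\kappa)$ for all allowed $S$ and all $j\in S$.*

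Under (M1), condition (i) says that the spikes of $\omega$ are nonnegative. If customers follow the logit model with weights $\omega$, then $\kappa=0$. Assumption 2 puts no upper bound on the odds, because $P_{0:S}$ can be arbitrarily small.

The main source of examples is the following model of *independent proposals*. A customer has several sources of interest. Given $S$, each source $b$ independently proposes one product $j\in S$ with probability $q_{bj}(S)$, or proposes nothing. If nothing is proposed, she leaves. Otherwise she buys a proposed product, selected by an arbitrary rule. Let $q_j(S)=\sum_bq_{bj}(S)$.

**Proposition 1.** *Under independent proposals, $q_j(S)P_{0:S}\le P_{j:S}\le q_j(S)$. Suppose that $\omega\in[0,W]^K$ satisfies condition (i), and that $\omega_{j:S}\le q_j(S)$, with equality for allowed $S$. Then Assumptions 1 and 2 hold with $\kappa$ equal to the largest total purchase probability. In particular, $\kappa\le1$.*

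**Example 1 (Independent itineraries).** Let each itinerary be one source, so that $q_j(S)$ depends only on the open classes of that itinerary. Suppose that $q_j(S)$ is nonincreasing in $S$. This includes every random utility model in which the no-purchase utility is deterministic and utilities are independent across itineraries. Their distributions, and their dependence within an itinerary, are arbitrary.

Let the allowed assortments be nested-by-revenue. Use (M2), and set $\omega_{j:S}=q_j(\bar S)$, where $\bar S$ is the smallest nested-by-revenue set containing $S$. Proposition 1 applies with $W=1$.

Specification (M1) suffices if opening the next cheaper class takes sales from no class other than the previously cheapest one. This holds when each itinerary, offered alone, follows pure buy-down, the two-segment model of Boyd and Kallesen (2004), or the interval model in Cao et al. (2022, Section 8.1.1). In the first two cases all assortments may be allowed.

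**Example 2 (Correlated tastes).** Give each consideration set $C$ an independent reservation price $V_C$. The sets might be single flights, departure windows, and the whole market. A customer values $j$ at $\max_{C\ni j}V_C$, and buys a product of largest nonnegative surplus, with ties resolved as in (M3) in favor of the cheaper product. Valuations of different flights can be strongly correlated.

Let $C$ propose its cheapest open product $j$ when $V_C\ge r_j$. The customer buys exactly when there is a proposal, and she buys a proposed product. Proposition 1 applies with (M3) and $\omega_{j:S}=q_j(S)$. All assortments may be allowed, and $W$ is the largest number of sets containing one product.

**Example 3 (Mixtures).** Suppose that customers follow a mixture of spiked-MNL models with nonnegative spikes, and that every segment buys nothing with probability at least $\delta$ from every assortment. Let $\omega$ be $\delta$ times the mean weight vector. Then $\omega_{j:S}\le P_{j:S}\le\omega_{j:S}/\delta$, so both assumptions hold for (M1) with $W=1$ and $\kappa=1/\delta$.

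The spike is needed. Under the plain MNL specification, a product that sells nothing when a cheaper class is open has floor zero, and no finite $\kappa$ exists. This is the situation in the spiral-down example of Cao et al., whose estimator is also a ratio of sales to no-purchases.

## 5. Deterministic Approximation

Let $z(u)$ be the value of the CDLP under the airline's model:
$$z(u)=\max_{\alpha\ge0}\ T\sum_h\lambda_h\sum_{S\in\mathcal S_h}\alpha_h(S)\sum_{j\in S}r_jQ^u_{j:S},$$
subject to $\sum_S\alpha_h(S)=1$ for each market and $T\sum_h\lambda_h\sum_S\alpha_h(S)\sum_{j\in S}a^jQ^u_{j:S}\le c$.

For bid prices $\pi\in\mathbb R^m_+$, define
$$\mu_j(\pi)=r_j-\pi^\top a^j,\qquad R_u(S,\pi)=\sum_{j\in S}\mu_j(\pi)Q^u_{j:S},\qquad \zeta_h(u,\pi)=\max_{S\in\mathcal S_h}R_u(S,\pi).$$
We call $\mu_j$ the *margin* of $j$. Linear programming duality gives
$$z(u)=\min_{\pi\ge0}\Big\{\pi^\top c+T\sum_h\lambda_h\zeta_h(u,\pi)\Big\}.\tag{1}$$

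**Theorem 1.** *Under Assumption 1, $z(u)\ge z(\omega)$ for every $u\ge\omega$. If Assumption 2 also holds, and $\pi^*$ attains the minimum in (1) for $\omega$, then*
$$z^{\rm OPT}\le z(\omega)+\kappa\big(z(\omega)-\pi^{*\top}c\big)\le(1+\kappa)z(\omega).$$

Thus any model whose weights are above the floor *predicts* at least $z^{\rm OPT}/(1+\kappa)$. The bound improves when much of the revenue is due to scarce capacity. A prediction may be false, however, and the airline does not know $\omega$. The next two sections show that the revenue is actually collected.

## 6. Bid Price Control with Smoothed Weights

Let $\rho=c/T$, $\eta=T^{-1/2}$ and $\gamma=T^{-3/4}$. Start with $u_k=W$ for all $k$ and $\pi_f=1+\gamma$ for all $f$. In each period, do the following.

1. **Optimize.** In each market, offer an allowed assortment that maximizes
$$\min\Big\{R_u(S,\pi),\ \min_{j\in S}\mu_j(\pi)\Big\},\tag{2}$$
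where the empty set has value zero.
2. **Calibrate.** Let $S$ be the assortment seen by the customer and $J\in S\cup\{0\}$ her choice. For each $j\in S$, with $k=k(j,S)$, set
$$u_k\leftarrow\min\big\{W,\ u_k+\eta(\mathbf 1\{J=j\}-u_k\mathbf 1\{J=0\})\big\}.\tag{3}$$
3. **Update bid prices.** Set $\pi\leftarrow(\pi+\gamma(a^J-\rho))^+$, where $a^0=0$.

A period without an arrival is treated as $S=\emptyset$ and $J=0$.

Update (3) is exponential smoothing toward the ratio of sales to no-purchases. The second term of (2) is a safeguard. If the fitted weights satisfy condition (i), then maximizing (2) maximizes predicted margin, by Lemma 1 in the appendix. Under (M1) and (M2), testing whether (2) can reach a given value separates by itinerary: one only has to select the cheapest open class of each.

**Theorem 2.** *Let $T\ge2$ and $\ell=\ln(KT^3)$. The policy never offers a product that lacks a seat. Under Assumption 1, its expected revenue is at least $z(\omega)-\Delta$, where*
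$$\Delta=\big(4nW\sqrt\ell+3K\bar aW+6m\big)\,T^{3/4}.$$
*If Assumption 2 also holds, its expected revenue is at least*
$$\frac{z^{\rm OPT}}{1+\kappa}-\Delta.$$

**Corollary 1.** *The policy earns at least $z^{\rm OPT}/2-\Delta$ in Examples 1 and 2. It earns at least $z^{\rm OPT}-\Delta$ if customers follow a spiked-MNL model with nonnegative spikes and weights at most $W$, and (M1) is used.*

In Examples 1 and 2, if the airline never sells to more than a third of its customers, then the fraction is $3/4$.

The proof rests on two properties of (3). First, with high probability no weight ever falls appreciably below its floor. A weight that is not in use stays where it is, so forced exploration is unnecessary. Second, the forecast errors of each weight telescope, because they are the increments of a bounded quantity. The model can therefore overpredict in individual periods, but not on average. Neither property requires convergence.

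**Remark 1 (Arbitrary regular models).** The first bound of Theorem 2 does not need Assumption 2. Suppose that $P$ is fixed and regular, meaning that every choice probability is nonincreasing in $S$. Suppose also that capacity is ample. Let the index record $j$ and the lowest fare $p$ offered in its market. Set $\omega_{j:S}=P_{j:S_p}$, where $S_p$ contains all products of the market with fare at least $p$.

Assumption 1 then holds with $W=1$. Also $Q^\omega_{j:S_p}\ge P_{j:S_p}/2$, since these weights sum to at most one. So the policy earns, up to $\Delta$, half the revenue of the best revenue-ordered assortments. For positive fares, such assortments earn at least a fraction $1/(1+\ln(r_{\max}/r_{\min}))$ of the optimum (Berbeglia and Joret 2020).

## 7. Static Booking Limit Controls

We now use (M1), hold the weights fixed during a season of $T$ periods, and control sales by booking limits.

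### 7.1. Booking Limits from the SBLP Solution

Let $w_j\ge v_j>0$. Let $j^-$ be the next cheaper class on the itinerary of $j$. If there is none, terms indexed by $j^-$ are zero. The variable $x_h$ is the planned number of no-purchases in market $h$, and $y_j$ is the number of these that occur while $j$ is open. The SBLP is
$$\begin{aligned}\max\ &\sum_jr_jb_j\\ \text{s.t. }&b_j=w_j(y_j-y_{j^-})+v_jy_{j^-},\qquad 0\le y_{j^-}\le y_j\le x_h\quad(j\in\mathcal J(h)),\\ &x_h+\sum_{j\in\mathcal J(h)}b_j=\lambda_hT\quad\text{for all }h,\qquad\sum_ja^jb_j\le c.\end{aligned}\tag{4}$$
This is program (3) of Cao et al. (2022) after a change of variables. Their Theorems 1 and 2 show that, when $w\ge v>0$, its value is $z(u)$ for either family of allowed assortments. Their partitioned booking limit policy keeps $j$ open until it has sold $\lfloor b_j\rfloor$ units.

### 7.2. Revenue Guarantees

For each weight $k$, let $N_k$ and $Z_k$ count the sales of its product and the no-purchases in its market, over the periods of the season in which $k$ is in use. Let $A_h$ be the number of arrivals in market $h$. Define the *overforecast* of product $j$ as
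$$e_j=\Big(\sum_{k\text{ belonging to }j}(u_kZ_k-N_k)\Big)^+.$$

Consider also the following loop over $M$ seasons. Let $\sigma=W\sqrt{2T\ln(2nMT)}$ and $\xi\ge0$. Start with all weights equal to $W$. After each season, set
$$u_k\leftarrow\min\Big\{W,\ u_k+\xi,\ \frac{N_k+\sigma}{Z_k}\Big\},\tag{5}$$
omitting the last term if $Z_k=0$. Then replace $v_j$ by $\min\{v_j,w_j\}$ and solve (4) again.

**Theorem 3.** *(a) For any weights $w\ge v>0$, any customer behavior, and every sample path, the booking limits from (4) earn at least*
$$z(u)-n-\sum_h(\lambda_hT-A_h)^+-\sum_j\frac{e_j}{w_j}.$$

*(b) Suppose that Assumption 1 holds for (M1), and that the floor of every spiked weight $w_j$ is at least $\underline w>0$. Under (5), the expected revenue per season is at least*
$$z(\omega)-\frac n{\underline w}\Big(5\sigma+\frac{2TW}M+2T\xi\Big).$$
*Under Assumption 2, $z(\omega)\ge z^{\rm OPT}/(1+\kappa)$.*

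Part (a) shows that underforecasts cost nothing relative to the plan. It also rules out bad self-confirming states. By Assumption 1(ii), any ratio of expected past sales to expected past no-purchases is at least the floor, however those data were generated. With such weights $z(u)\ge z(\omega)$. If a season then confirms the forecasts, so that the overforecasts are $o(T)$, it earns at least $z(\omega)$ up to $o(T)$ and the shortfall in arrivals.

Part (b) requires no confirmation. With $\xi=0$, the forecasts can only move down, as they do in a spiral-down. In Example 1 with (M1), the descent stops at half the optimal revenue or above, up to the stated error.

## 8. Limits of the Guarantee

A richer model or a better algorithm cannot improve the constants under our assumptions.

**Theorem 4.** *Let $\varepsilon\in(0,1/2]$, $T\ge2$ and $d=\lceil\log_2(T/\varepsilon)\rceil$. Each family below has one market, ample capacity, one class per itinerary, stationary behavior and a common floor $\omega$. The policy may know the family.*

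*(a) There is a family of instances of Example 1 with $d+2$ products such that every policy earns at most $(1/2+\varepsilon)z^{\rm OPT}$ on some member.*

*(b) For each $\kappa>0$, there is a family with $d+1$ products satisfying Assumptions 1 and 2 such that every policy earns at most $(1/(1+\kappa)+\varepsilon)z^{\rm OPT}$ on some member.*

For fixed $\varepsilon$ and $\kappa$, these families have $z^{\rm OPT}=\Theta(T)$ and $\Delta=o(T)$, so Theorems 2 and 4 match. The number of products must grow with $T$, since a fixed stationary instance can be learned by trying every assortment.

These instances use context effects. For utility-maximizing customers, we show only that $1/2$ is tight for self-confirming plans. Let flight 1 have fare 1, be acceptable with probability $\varepsilon$, and be preferred when acceptable. Let flight 2 have fare $\varepsilon(1-\varepsilon)$ and always be acceptable. Offering flight 1 alone yields a fitted model that predicts revenue $\varepsilon$ and therefore excludes flight 2. Offering both earns $\varepsilon+\varepsilon(1-\varepsilon)^2$.

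Finally, the odds estimator cannot simply be replaced by maximum likelihood. The two agree when the data come from one assortment and the counts are positive. With several assortments, maximum likelihood compares sales with *predicted* no-purchases, and the floor can be lost.

**Proposition 2.** *For each $\delta\in(0,0.1]$, there are a three-flight instance of Example 1, with pure buy-down and utility-maximizing customers, and a plan with the following properties in the deterministic approximation. Suppose that each season follows the plan after a sufficiently short initial experiment in which all classes are open. Fit the spiked-MNL model to the resulting sales by maximum likelihood. Then the same plan is optimal for the fitted model, and it earns at most a fraction $40\delta$ of the optimal revenue.*

## 9. Conclusion

The spiked-MNL model was proposed because it fits airline data. We have shown that the spike also protects the calibration loop when the model fits badly. Under independent proposals, with spikes that match the sources and weights estimated from odds, the loop keeps half of the optimal revenue on any network, up to lower-order terms.

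The results need observed no-purchases. Correlation between flights that is not reflected in the specification can make $\kappa$ large. We have not shown that estimates averaged over all past seasons converge, and we do not claim that the rate $T^{3/4}$ is optimal.

## References

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5):1453–1485.

Alaei S (2014) Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2):930–972.

Aznag A, Goyal V, Perivier N (2021) MNL-bandit with knapsacks. *Proceedings of the ACM Conference on Economics and Computation*.

Balseiro SR, Lu H, Mirrokni V (2023) The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1):101–119.

Begg CB, Gray R (1984) Calculation of polychotomous logistic regression parameters using individualized regressions. *Biometrika* 71(1):11–18.

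Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4):681–720.

Besbes O, Zeevi A (2015) On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science* 61(4):723–739.

Boyd EA, Kallesen R (2004) The science of revenue management when passengers purchase the lowest available fare. *Journal of Revenue and Pricing Management* 3(2):171–177.

Cao Y, Kleywegt AJ, Wang H (2022) Network revenue management under a spiked multinomial logit choice model. *Operations Research* 70(4).

Chawla S, Hartline JD, Malec DL, Sivan B (2010) Multi-parameter mechanism design and sequential posted pricing. *Proceedings of the ACM Symposium on Theory of Computing*.

Chen X, Krishnamurthy A, Wang Y (2024) Robust dynamic assortment optimization in the presence of outlier customers. *Operations Research* 72(3).

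Cooper WL, Homem-de-Mello T, Kleywegt AJ (2006) Models of the spiral-down effect in revenue management. *Operations Research* 54(5):968–987.

Cooper WL, Homem-de-Mello T, Kleywegt AJ (2015) Learning and pricing with models that do not explicitly incorporate competition. *Operations Research* 63(1):86–103.

Cooper WL, Li L (2012) On the use of buy up as a model of customer choice in revenue management. *Production and Operations Management* 21(5):833–850.

Dai J, Ding W, Kleywegt AJ, Wang X, Zhang Y (2014) Choice based revenue management for parallel flights. SSRN 2404193.

Esponda I, Pouzo D (2016) Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84(3):1093–1130.

Gallego G, Berbeglia G (2022) Bounds, heuristics, and prophet inequalities for assortment optimization. arXiv:2109.14861.

Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63(1):212–232.

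Gerrits B, Akkerman F (2026) Why customer choice models matter. arXiv:2609.10557.

Liu Q, van Ryzin G (2008) On the choice-based linear programming model for network revenue management. *Manufacturing & Service Operations Management* 10(2):288–310.

Samuel-Cahn E (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4):1213–1216.

## Appendix: Proofs

Throughout, $J_t$ is the choice in period $t$, and $r_0=\mu_0=0$.

### A.1. Proof of Proposition 1

A product must be proposed to be bought, so $P_{j:S}\le q_j(S)$. For each source $b$, consider the event that $b$ proposes $j$ and every other source proposes nothing. By independence, it has probability at least $q_{bj}(S)P_{0:S}$. These events are disjoint, and each forces a purchase of $j$. Hence $P_{j:S}\ge q_j(S)P_{0:S}$, which gives Assumption 1(ii).

For allowed $S$, we have $P_{j:S}\le\omega_{j:S}\le\omega_{j:S}(P_{0:S}+\kappa)$, because $\kappa\ge1-P_{0:S}$. ∎

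### A.2. Proof of Theorem 1

For any weights $u$ and any number $\zeta$, multiplying out the denominator shows that
$$R_u(S,\pi)-\zeta\quad\text{has the same sign as}\quad\sum_{j\in S}u_{j:S}(\mu_j-\zeta)-\zeta.\tag{6}$$

**Lemma 1.** *Let $\omega\ge0$ satisfy condition (i). Fix $h$ and $\pi$, and let $\zeta=\zeta_h(\omega,\pi)\ge0$.*

*(a) For every allowed $S$, $\sum_{j\in S}\omega_{j:S}(\mu_j-\zeta)^+\le\zeta$.*

*(b) There is an allowed $S^*$ such that $\mu_j\ge\zeta$ for all $j\in S^*$, and $R_u(S^*,\pi)\ge\zeta$ for every $u\ge\omega$.*

*Proof.* Let $S^+=\{j\in S:\mu_j\ge\zeta\}$. This set is allowed, because margins on an itinerary are ordered like fares. By condition (i) and (6),
$$\sum_{j\in S}\omega_{j:S}(\mu_j-\zeta)\le\sum_{j\in S}\omega_{j:S}(\mu_j-\zeta)^+\le\sum_{j\in S^+}\omega_{j:S^+}(\mu_j-\zeta)\le\zeta.$$
This proves (a). If $S$ attains $\zeta$, the left side equals $\zeta$, so equality holds throughout. Take $S^*=S^+$. Raising the weights cannot reduce the third sum, and (6) gives (b). ∎

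Part (b) gives $\zeta_h(u,\pi)\ge\zeta_h(\omega,\pi)$ for $u\ge\omega$. By (1), $z(u)\ge z(\omega)$.

Now take $\pi=\pi^*$ and $\zeta=\zeta_h(\omega,\pi^*)$. For any allowed $S$, Assumption 2 and part (a) give
$$\sum_{j\in S}\mu_jP_{j:S}\le\zeta(1-P_{0:S})+(P_{0:S}+\kappa)\sum_{j\in S}\omega_{j:S}(\mu_j-\zeta)^+\le(1+\kappa)\zeta.$$
Any feasible policy satisfies $\sum_tr_{J_t}\le\pi^{*\top}c+\sum_t\mu_{J_t}(\pi^*)$. Taking expectations yields
$$z^{\rm OPT}\le\pi^{*\top}c+(1+\kappa)T\sum_h\lambda_h\zeta_h(\omega,\pi^*),$$
which is the claim. ∎

### A.3. Proof of Theorem 2

Let $u_t$ and $\pi_t$ be the values at the start of period $t$.

**Feasibility.** The maximum of (2) is nonnegative, so every offered product has a nonnegative margin. If a product using flight $f$ is offered in period $t$, then $\pi_{f,t}\le1$. It follows by induction that $\pi_{f,t}\le1+\gamma$ for all $t$.

The bid price update gives $a_f^{J_t}\le\rho_f+(\pi_{f,t+1}-\pi_{f,t})/\gamma$. So when a product using $f$ is offered in period $t$, the earlier sales on $f$ are at most
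$$(t-1)\rho_f+\frac{1-(1+\gamma)}\gamma\le c_f-1.$$

For the revenue bound we may assume that $\eta\ell\le1$, since otherwise $\Delta>T\ge z(\omega)$. Put $\epsilon=4W\sqrt{\eta\ell}$.

**Lemma 2.** *With probability at least $1-1/T$, $u_{k,t}\ge\omega_k-\epsilon$ for all $k$ and all $t\le T$.*

*Proof.* Fix $k$. Let $s=\sqrt{\eta\ell}/W$ and $\beta=\omega_k-2sW^2$, and define
$$Y_t=\exp\{s(\beta-\eta W-u_{k,t})/\eta\}.$$
If $u_{k,t}>\beta$, then $u_{k,t+1}>\beta-\eta W$, so $Y_{t+1}\le1$.

Suppose that $u:=u_{k,t}\le\beta$. If $k$ is not in use, then $Y_{t+1}=Y_t$. Otherwise $k=k(j,S)$ for the customer's assortment $S$. The cap in (3) does not bind, since $\eta\le2sW^2$. A sale of $j$ multiplies $Y_t$ by $e^{-s}$, and a no-purchase multiplies it by $e^{su}$. By Assumption 1(ii), the conditional expected relative change is
$$P_{j:S}(e^{-s}-1)+P_{0:S}(e^{su}-1)\le P_{0:S}\big[e^{su}-1-\omega_k(1-e^{-s})\big].$$
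We have $su\le1$. The bounds $e^x-1\le x+x^2$ for $x\le1$ and $1-e^{-s}\ge s-s^2$ show that the bracket is at most $s(u-\omega_k+2sW^2)\le0$.

In all cases the conditional expectation of $Y_{t+1}$ is at most $Y_t+1$. As $Y_1\le1$, we get $\mathsf E Y_t\le T$. By Markov's inequality,
$$\mathsf P\big(u_{k,t}<\beta-\eta W-\eta\ell/s\big)\le Te^{-\ell}.$$
The threshold is at least $\omega_k-\epsilon$. A union bound gives failure probability at most $KT^2e^{-\ell}=1/T$. ∎

Let $G$ be the event in Lemma 2, and let $\omega'=(\omega-\epsilon)^+$. Then $\omega'$ satisfies condition (i), and $u_t\ge\omega'$ on $G$. If a customer of market $h$ arrives in period $t$, let $\zeta_t=\zeta_h(\omega',\pi_t)$ and let $S_t$ be her assortment. Otherwise let $\zeta_t=0$ and $S_t=\emptyset$.

**The forecast errors telescope.** Work on $G$. By Lemma 1(b) for $\omega'$, the maximum of (2) is at least $\zeta_t$. Together with (6), this gives
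$$\mu_j(\pi_t)\ge\zeta_t\quad(j\in S_t),\qquad\sum_{j\in S_t}(u_t)_{j:S_t}\big(\mu_j(\pi_t)-\zeta_t\big)\ge\zeta_t.\tag{7}$$
For a weight $k$ that belongs to product $j$ in market $h$, define
$$g_{k,t}=\big(\mu_j(\pi_t)-\zeta_h(\omega',\pi_t)\big)^+\in[0,1].$$
Then
$$\begin{aligned}\mu_{J_t}(\pi_t)-\zeta_t&=\sum_{j\in S_t}(\mu_j(\pi_t)-\zeta_t)\mathbf 1\{J_t=j\}-\zeta_t\mathbf 1\{J_t=0\}\\&\ge\sum_{j\in S_t}(\mu_j(\pi_t)-\zeta_t)\big(\mathbf 1\{J_t=j\}-(u_t)_{j:S_t}\mathbf 1\{J_t=0\}\big)\\&\ge\frac1\eta\sum_kg_{k,t}(u_{k,t+1}-u_{k,t}).\end{aligned}$$
The first inequality is the second part of (7). The last holds because the coefficients are nonnegative by (7), the cap can only reduce an increment, and weights not in use do not move.

In one period each bid price moves by at most $\gamma$. Each margin, and hence each $\zeta_h(\omega',\pi_t)$, moves by at most $\bar a\gamma$. Thus $|g_{k,t}-g_{k,t-1}|\le2\bar a\gamma$. Summation by parts gives
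$$\sum_{t=1}^Tg_{k,t}(u_{k,t+1}-u_{k,t})=g_{k,T}u_{k,T+1}-g_{k,1}u_{k,1}-\sum_{t=2}^T(g_{k,t}-g_{k,t-1})u_{k,t}\ge-W(1+2\bar a\gamma T).$$
Therefore, on $G$,
$$\sum_t\mu_{J_t}(\pi_t)\ge\sum_t\zeta_t-3K\bar aWT^{3/4}.\tag{8}$$

**Bid prices.** The update implies
$$\|\pi_{t+1}\|^2\le\|\pi_t\|^2+2\gamma\pi_t^\top(a^{J_t}-\rho)+\gamma^2m.$$
Summing, and using $\|\pi_1\|^2\le4m$, gives
$$\sum_t\pi_t^\top a^{J_t}\ge\sum_t\pi_t^\top\rho-\frac{2m}\gamma-\frac{\gamma mT}2.\tag{9}$$

**Combining the bounds.** Revenue is the sum of the left sides of (8) and (9). On $G$ it is therefore at least
$$X-(3K\bar aW+2.5m)T^{3/4},\qquad X=\sum_t(\zeta_t+\pi_t^\top\rho).$$
Off $G$, revenue is nonnegative and $X\le(1+2m)T$. So the complement of $G$ costs at most $1+2m\le3m$ in expectation.

Next, $\zeta_h(\omega',\pi)\ge\zeta_h(\omega,\pi)-n\epsilon$. To see this, take $S^*$ from Lemma 1(b) for $\omega$. Its margins lie in $[0,1]$. Replacing $\omega$ by $\omega'$ reduces the numerator of $R_\omega(S^*,\pi)$ by at most $n\epsilon$, keeps it nonnegative, and does not increase the denominator.

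The arriving market is independent of $\pi_t$. By (1),
$$\mathsf E[\zeta_t+\pi_t^\top\rho\mid\pi_t]\ge\sum_h\lambda_h\zeta_h(\omega,\pi_t)+\pi_t^\top\rho-n\epsilon\ge\frac{z(\omega)}T-n\epsilon.$$
Hence $\mathsf EX\ge z(\omega)-4nW\sqrt\ell\,T^{3/4}$. Collecting terms proves the first bound, and Theorem 1 gives the second. Corollary 1 follows from Proposition 1 and the case $\kappa=0$. ∎

### A.4. Proof of Theorem 3

**(a)** Fix a market $h$ and number its no-purchases in order. Products never reopen, so $j$ is open during the first $Y_j$ of them, for some $Y_j\ge0$. Define
$$\bar Y_j=\max\{Y_j,\bar Y_{j^-}\},\qquad D_j=D_{j^-}+e_j/w_j.$$
We show, by induction from the cheapest class of each itinerary, that
$$\bar Y_j\le y_j+D_j.\tag{10}$$
If $Y_j\le\bar Y_{j^-}$, this follows from the hypothesis and $y_{j^-}\le y_j$.

Otherwise $j$ has its regular weight during $\bar Y_{j^-}$ no-purchases, and its spiked weight during $Y_j-\bar Y_{j^-}$ of them. It sells at most $b_j$ units. By the definition of $e_j$,
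$$w_j(Y_j-\bar Y_{j^-})+v_j\bar Y_{j^-}\le b_j+e_j.$$
Substituting the expression for $b_j$ from (4) gives
$$w_j(Y_j-y_j)\le(w_j-v_j)(\bar Y_{j^-}-y_{j^-})+e_j\le w_jD_{j^-}+e_j.$$
This proves (10).

Let $U_h$ be planned sales minus actual sales in the market. If every product reaches its limit, then $U_h\le|\mathcal J(h)|$. Otherwise some $j$ stays open all season, and $Y_j$ is the total number of no-purchases. The balance equation in (4) then gives
$$Y_j=A_h-\Big(\sum_{i\in\mathcal J(h)}b_i-U_h\Big)=A_h-\lambda_hT+x_h+U_h.$$
By (10), $Y_j\le x_h+D_j$, so $U_h\le\lambda_hT-A_h+D_j$. In both cases,
$$U_h\le|\mathcal J(h)|+(\lambda_hT-A_h)^++\sum_{i\in\mathcal J(h)}e_i/w_i.$$
No product exceeds its planned sales, and fares are at most one. So the revenue shortfall is at most $\sum_hU_h$.

**(b)** Within a season, $N_k-\omega_kZ_k$ is the terminal value of a submartingale with increments in $[-W,1]$, by Assumption 1(ii). The Azuma–Hoeffding inequality gives
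$$\mathsf P(N_k+\sigma<\omega_kZ_k)\le e^{-\sigma^2/(2TW^2)}=\frac1{2nMT}.$$
With probability at least $1-1/T$, none of these events occurs for any weight or season.

On that event, every term in (5) is at least $\omega_k$. The replacement of $v_j$ also preserves the floor, by condition (i). Thus $u\ge\omega$ in every season, which implies $z(u)\ge z(\omega)$ and $w_j\ge\underline w$. All weights stay positive because $\sigma>0$.

Let $u_k'$ be the weight in the following season. Since $u_k'Z_k\le N_k+\sigma$,
$$u_kZ_k-N_k\le\sigma+T(u_k-u_k')^+.$$
A weight starts at $W$ and rises by at most $\xi$ per season. Its decreases therefore sum to at most $W+M\xi$. The average over seasons of $\sum_je_j/w_j$ is then at most
$$\frac{2n}{\underline w}\Big(\sigma+\frac{TW}M+T\xi\Big).$$

There are at most $n$ markets, so $\sum_h\mathsf E(\lambda_hT-A_h)^+\le\sum_h\sqrt{\lambda_hT}\le\sqrt{nT}$. The exceptional event costs at most $z(\omega)/T\le1$. Finally, $n+1+\sqrt{nT}\le3n\sigma/\underline w$. Part (a) now gives the result. ∎

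### A.5. Proof of Theorem 4

A customer arrives in every period. Both families contain $d$ decoy products with fare zero. A member is specified by a subset $D$ of the decoys. It behaves like a common reference instance, except when the offered decoys are exactly $D$.

Couple a policy on member $D$ with the same policy on the reference instance. The two runs agree until decoy set $D$ is first offered. The reference run offers at most $T$ decoy sets. So for uniformly random $D$, the probability that $D$ is ever offered is at most $T2^{-d}\le\varepsilon$.

**(a)** Product $H$ has fare 1 and is proposed with probability $\varepsilon$. Product $L$ has fare $\varepsilon$ and is always proposed when open. Each decoy is proposed with probability $1/2$, and a decoy is bought only if neither $H$ nor $L$ is proposed. When both $H$ and $L$ are proposed, the customer takes $L$, unless the offered decoys are exactly $D$, in which case she takes $H$.

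Offering $\{H,L\}\cup D$ earns $\varepsilon(2-\varepsilon)$ per period, which is optimal. Any assortment with another decoy set earns at most $\varepsilon$. Averaged over $D$, a policy earns at most $\varepsilon T(1+\varepsilon)$. For some $D$, its ratio to the optimum is at most $(1+\varepsilon)/(2-\varepsilon)\le1/2+\varepsilon$.

**(b)** Let $\delta=\min\{1,1/\kappa\}$. The decoys have floor zero and are never bought. Product $H$ has fare 1 and floor $\delta$. When open, it sells with probability $\delta(1+\kappa)/(1+\delta)$ if the offered decoys are exactly $D$, and with probability $\delta/(1+\delta)$ otherwise.

In these two cases $P_{H:S}$ equals $\delta(P_{0:S}+\kappa)$ and $\delta P_{0:S}$, respectively, so both assumptions hold. Averaged over $D$, the ratio to the optimum is at most $(1+\kappa\varepsilon)/(1+\kappa)\le1/(1+\kappa)+\varepsilon$. ∎

### A.6. Proof of Proposition 2

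We do not normalize fares in this example. Flights 1 and 2 each have one class with fare 1, and are acceptable with probabilities $1/2$ and $1-\delta$. Flight 3 has classes $H$ and $L$, with
$$r_H=\frac1{2\delta^2},\qquad r_L=\frac1{20\delta^2}.$$
Only its cheapest open class can sell. That class is acceptable with probability $\delta^2$ if it is $H$, and $\delta$ if it is $L$. Acceptances are independent across flights, and customers take the acceptable flight of lowest index. Flight 2 has capacity $(1-\delta)T/4$, and the other capacities are ample.

The plan keeps flight 1 and class $H$ open, keeps $L$ closed, and sells flight 2 until it is full. Flight 2 fills at mid-season. If the experiment takes a fraction $\tau$ of the season, the data consist of
$$\{1,2,H,L\},\qquad\{1,2,H\},\qquad\{1,H\}$$
for fractions $\tau$, $1/2-\tau$ and $1/2$ of the time. For small $\tau$, revenue per customer is at most $1+1/2+\tau/(20\delta)\le2$. Offering only $\{H,L\}$ earns $1/(20\delta)$. This gives the ratio $40\delta$.

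At the likelihood maximum, $v_H=0$. Each other weight matches predicted and actual total sales over the periods in which it is in use. Total no-purchases then match as well. We bound the weights in turn.

- Flight 1 is always open, so $w_1$ is its sales divided by total no-purchases. Hence $w_1\le2/(1-\delta^2)<2.1$.
- The weight $w_H$ is the sales of $H$ divided by predicted no-purchases outside the experiment. It tends to $\delta^2/(1-\delta^2)$ as $\tau\to0$. For small $\tau$, we have $w_H\le0.011$ and $0.49\le w_Hr_H\le0.51$.
- The average predicted share of flight 2 while it is open is $(1-\delta)/2<1/2$. Hence $w_2\le1+w_1+\max\{w_H,w_L\}\le3.2+w_L$.
- The share of $L$ in the experiment is $\delta^2/2$. Hence $w_L=(\delta^2/2)(1+w_1+w_2+w_L)\le(\delta^2/2)(6.3+2w_L)$. This gives $w_L\le4\delta^2$ and $w_Lr_L\le0.2$.

Let $\zeta=(w_1+w_Hr_H)/(1+w_1+w_H)<1$. Give flight 2 the bid price $1-\zeta$, and the other flights bid price zero. In the sum in (6), flight 1 contributes a positive amount and flight 2 contributes zero. Flight 3 contributes more than $0.4$ with only $H$ open, and at most $0.2$ with $L$ open.

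So the assortments of largest fitted margin are exactly $\{1,H\}$ and $\{1,2,H\}$. The predicted share of flight 2 in the latter tends to $(1-\delta)/2$ as $\tau\to0$. For small $\tau$, a mixture of the two therefore fills flight 2 exactly. By complementary slackness, the fitted CDLP prescribes this mixture, which is the original plan. ∎
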